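# The Wasserstein Ceiling of the Sinkhorn Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Optimal Transport Audio Distance (OTAD) of Jeong is a debiased Sinkhorn divergence $S_\varepsilon$. It was proposed to replace two metrics that provably lie below a Wasserstein ceiling, and exact transport was taken to be its ceiling too. We determine its true ceiling. For all distributions on $\mathbb R^d$ with finite second moments,
$$S_\varepsilon\le 6\,W_2^2\,\big(d+\log_+(\varepsilon/W_2^2)\big),$$
and neither term can be removed. More precisely, we find the largest overshoot $S_\varepsilon-W_2^2$ up to absolute constants, for every dimension, regularisation and distance. In fixed dimension the worst ratio $S_\varepsilon/W_2^2$ is asymptotic to $\frac12\log(\varepsilon/W_2^2)$ as $W_2\to0$. For two samples of size $n$ it is $\frac12\log n+O(\log\log n)$, uniformly in the dimension. A single rare outlier attains the constant $\frac12$ in both cases.

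## 1 Introduction

Audio generators are evaluated by comparing embeddings of generated and reference clips. Jeong [1] places the usual scores below optimal transport (OT) costs. The Fréchet Audio Distance (FAD) is at most $W_2^2$, by Gelbrich's inequality [4], and the Kernel Audio Distance (KAD) is at most a fixed multiple of $W_1^2$. That paper calls such scores *ceiling-restricted* and argues that they understate rare artifacts. It proposes OTAD instead, and reports its response to rank-1 contamination as a percentage of exact OT.

This treats exact OT as a ceiling for OTAD, although no third inequality is proved. We therefore ask: **is OTAD itself ceiling-restricted, and if not, how far above exact OT can it go?** It is not, even on the real line and even up to a constant factor. The worst case is a rare point mass, the kind of artifact that motivated the metric.

We make three contributions. *(i)* We determine the worst overshoot over all distributions, which passes through three regimes (Theorem 1). *(ii)* We find the sharp factor $\frac12\log n$ for samples of size $n$, together with its second-order term in fixed dimension (Theorem 2). *(iii)* We show that the Gaussian reference model of [1] does have a constant ceiling, while samples drawn from it do not (Proposition 5).

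## 2 Related work

The Sinkhorn divergence was introduced in [2] and shown to be positive definite in [3]. Existing comparisons from above depend on the measures or their domain. Chizat et al. [5] bound $|S_\varepsilon-W_2^2|$ under Fisher information assumptions. Eckstein and Nutz [6] prove Lipschitz continuity of the entropic cost, with constants depending on moments. The displacement smoothness of Carlier, Chizat and Laborde [7] gives $S_\varepsilon\le CW_2^2$ on a compact domain, with $C$ exponential in $\mathrm{diam}^2/\varepsilon$. Wasserstein upper bounds on a fixed compact space also appear in [8, 9]. Mordant and Xu [10] and Xu [11] show that the Hessian of $S_\varepsilon$ at suitable fixed measures converges to that of $W_2^2$ as $\varepsilon\to0$. Our bounds involve no diameter, moment or regularity constant.

The closest uniform result goes in the other direction. Feng [12] proves $S_\varepsilon\ge(1-1/\theta)W_2^2-\frac{\varepsilon d}{2}\log(2\theta)$ for $\theta>1$. The same paper shows that the entropic plan from a measure to itself has mean squared displacement at most $\varepsilon d/2$. The upper bound in our middle regime follows quickly from that estimate. Also, the bare fact that $S_\varepsilon$ can exceed $W_2^2$ is visible on two-point measures like those studied in [8]. To our knowledge, the unboundedness of the ratio, the other two regimes, the matching lower bounds and the sharp constants are new.

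Several ingredients are borrowed. The Gaussian feature representation of the self-plan comes from [3, 8]. Passing to the midpoint is Minty's change of variables, used for entropic costs in [13]. Logarithmic second-moment bounds for normalised Gaussian weights appear in [14]. Our code example imitates the freezing transition of the random energy model [15].

## 3 OTAD against its Wasserstein ceiling

### 3.1 The Sinkhorn divergence and its overshoot

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be the set of their couplings. For a regularisation $\varepsilon>0$, put
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$
$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$
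The exact cost is $W_2^2=\mathrm{OT}_0$. OTAD is $S_\varepsilon$ between two empirical measures of adapted embeddings, and we compare it with $W_2^2$ between the same embeddings. Define
$$\Omega_d(t)=\sup\Big\{\frac{S_\varepsilon(\mu,\nu)-W_2^2(\mu,\nu)}{\varepsilon}:\ W_2^2(\mu,\nu)\le t\varepsilon\Big\},\qquad C_{n,d}=\sup\frac{S_\varepsilon(\mu,\nu)}{W_2^2(\mu,\nu)}.$$
The second supremum runs over distinct empirical measures of $n$ points in $\mathbb R^d$, with repetitions allowed. By rescaling space, neither quantity depends on $\varepsilon$.

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and $\log_+=\max(\log,0)$.

### 3.2 The ceiling for distributions: three regimes

**Theorem 1** (The worst overshoot; proof in Appendix A.2). *For all $d\ge1$ and $t>0$,*
$$c\,\omega_d(t)\le\Omega_d(t)\le C\,\omega_d(t),\qquad
\omega_d(t)=\begin{cases}t\,\big(d+\log(1/t)\big),&t\le1/d,\\ \sqrt{dt},&1/d<t\le d,\\ d\log(1+t/d),&t>d.\end{cases}$$
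*For fixed $d$ and $t\to0$,*
$$\Omega_d(t)=t\Big(\tfrac12\log\tfrac1t+O_d\big(\log\log\tfrac1t\big)\Big).$$
*Moreover, for all $\mu\ne\nu$ and all $\varepsilon>0$,*
$$S_\varepsilon\le6\,W_2^2\,\big(d+\log_+(\varepsilon/W_2^2)\big).\tag{1}$$

The theorem rules out three natural ceilings:

- No bound $S_\varepsilon\le A(d)\,W_2^2$ holds, by the first regime.
- No bound $S_\varepsilon\le W_2^2+A(d)\,\varepsilon$ holds, by the third regime.
- No dimension-free function of $W_2$ and $\varepsilon$ bounds $S_\varepsilon$. Taking $t=d^{-1/2}$ gives pairs with $W_2\to0$ and $S_\varepsilon\to\infty$ at fixed $\varepsilon$.

### 3.3 The ceiling for samples: half a logarithm

The embeddings in [1] have dimension between 128 and 2048, so (1) leaves a wide margin. The sample size gives a much tighter limit.

**Theorem 2** (The worst ratio on $n$ points; proof in Appendix A.3). *For all $n\ge3$ and $d\ge1$,*
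$$-\tfrac12\log\log n-C\ \le\ C_{n,d}-\tfrac12\log n\ \le\ \min\big\{\tfrac32d-\tfrac12\log\log n,\ 4\log\log n\big\}+C.$$
*At the sample size used in [1], $2.7<C_{2000,d}<9.3$ for every $d$.*

In fixed dimension this determines $C_{n,d}$ up to an additive constant.

## 4 Method

From now on $\varepsilon=2$ unless stated otherwise. A *cloud* $X=(x_1,\dots,x_n)$ stands for its empirical measure. We write $\langle X,Y\rangle=\frac1n\sum_ix_i\cdot y_i$ and $\|X\|^2=\langle X,X\rangle$. An $n\times n$ matrix acts on the index $i$.

### 4.1 Cross term: reduction to the midpoint

For a doubly stochastic matrix $K$, let $H(K)=\frac1n\sum_{i,j}K_{ij}\log(nK_{ij})$. Put
$$\Theta(X,Y)=\min_K\ \langle X,(I-K)Y\rangle+H(K),\qquad\Theta(X)=\Theta(X,X).$$
Then (Appendix A.1)
$$S_2(X,Y)-\|X-Y\|^2=2\Theta(X,Y)-\Theta(X)-\Theta(Y).\tag{2}$$
When the clouds are optimally ordered, $\|X-Y\|=W_2$, so (2) is the overshoot. We call the minimiser for $\Theta(X)$ the *self-plan* of $X$. It has the form
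$$K_{ij}=a_ia_je^{-|x_i-x_j|^2/2},\qquad a_i=\sqrt{K_{ii}}.\tag{3}$$
For this $K$ and a displacement $V=(v_i)$, define
$$Q(X,V)=\min_{\alpha\in\mathbb R^n}\frac1{4n}\sum_{i,j}K_{ij}\big((v_i-v_j)\cdot(x_i-x_j)-\alpha_i-\alpha_j\big)^2.$$

**Proposition 1** (Midpoint inequality; proof in Appendix A.4). *The function $X\mapsto\Theta(X)$ is smooth, with derivative $2\langle V,(I-K)X\rangle$ in direction $V$. If $X=M+V$ and $Y=M-V$, then*
$$S_2(X,Y)-\|X-Y\|^2\ \le\ 2\Theta(M)-\Theta(M+V)-\Theta(M-V)\ \le\ 4\max_{|s|\le1}Q(M+sV,V).$$

The plan between the two clouds no longer appears. Only self-plans remain, and by (3) they are positive semidefinite.

### 4.2 Self terms: shifted Gaussian features

Shifting the Gaussian features that represent (3) limits how far a self-plan can move mass.

**Proposition 2** (Shift inequalities; proof in Appendix A.5). *Let $K$ be the self-plan of $X$, and let $\theta,\theta_1,\dots,\theta_n\in\mathbb R^d$.*

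*(a) For every $i$, $\ \sum_jK_{ij}e^{\theta\cdot(x_j-x_i)}\le\sqrt{nK_{ii}}\;e^{|\theta|^2/2}$.*

*(b) The matrix $\big(K_{ij}e^{\theta\cdot(x_j-x_i)}\big)$ has operator norm at most $e^{|\theta|^2/2}$.*

*(c) The matrix $B_{ij}=K_{ij}\sum_kK_{ik}\,e^{\theta_i\cdot(x_j-x_k)-|\theta_i|^2}$ has operator norm at most $\sqrt n$.*

Part (b) does not involve $n$ and drives Theorem 1. Parts (a) and (c) give the dimension-free bounds of Theorem 2.

## 5 Stress tests

### 5.1 A rare outlier between two modes

Consider the rank-1 contamination of a two-mode distribution on the line,
$$\mu_x=\tfrac{1-m}{2}(\delta_{-R}+\delta_R)+m\,\delta_x .$$
For $0<h<R$, monotone matching gives $W_2^2(\mu_h,\mu_{-h})=4mh^2$.

**Proposition 3** (One outlier attains the constant $\frac12$; proof in Appendix A.6). *Let $m\to0$, $\ell=\log(1/m)$ and $h=1/\ell$. For a suitable $R$ with $R^2=\ell-\log\ell+O(1)$,*
$$\frac{S_2(\mu_h,\mu_{-h})}{W_2^2(\mu_h,\mu_{-h})}\ge\tfrac12\ell-\tfrac12\log\ell-O(1).$$
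*For $m=1/1000$, some $R$ and $h$ give a ratio above $2.7$.*

The outlier is so rare that entropy makes it exchange mass with the distant modes. Each self-plan saves cost by favouring the nearer mode. The cross plan cannot make the same saving, because its two outliers favour opposite modes. Balancing the masses would require transport directly from one mode to the other.

### 5.2 Dilated codes and lattices

The dependence on $d$ and the growth at large distance both come from dilations.

**Proposition 4** (Dilations; proof in Appendix A.7).

*(i) For $0<h\le d/16$, there are measures on $\mathbb R^d$ with $W_2^2\le32h^2/d$ and $S_2\ge\log\big(1+\frac38(\cosh\frac h2-1)\big)$.*

*(ii) For every integer $N\ge2$, there are measures on $\mathbb R$ with $W_2^2\le N^4$ and $S_2-W_2^2\ge\log N-3$.*

### 5.3 Gaussian references and Gaussian samples

The theory in [1] assumes a reference $\mathcal N(0,\Sigma)$. It is phrased through the effective rank $r_{\rm eff}=\mathrm{Tr}\,\Sigma/\|\Sigma\|_{\rm op}$.

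**Proposition 5** (A ceiling that sampling destroys; proof in Appendix A.8).

*(i) If $\mu$ is Gaussian, then $S_\varepsilon(\mu,\nu)\le3W_2^2(\mu,\nu)$ for all $\nu$, $\varepsilon$ and $d$.*

*(ii) Fix $n\ge3$. Let $X$ consist of $n$ independent draws from $\mathcal N(0,\Sigma)$, let $Y=(1+h)X$ with $h>0$, and let $\varepsilon=2\,\mathrm{Tr}\,\Sigma/\log(n-1)$. As $r_{\rm eff}\to\infty$, the ratio $S_\varepsilon(X,Y)/W_2^2(X,Y)$ converges in probability to a constant. This constant tends to $\frac12+\frac14\log(n-1)$ as $h\to0$.*

A logarithmic ratio therefore also arises from a slightly rescaled copy of an ordinary high-dimensional sample.

## 6 Discussion

FAD can only understate the exact transport cost, whereas OTAD can err in either direction. The ratio of Sinkhorn to exact OT tabulated in [1] is thus not a fraction of an attainable maximum. This does not contradict the measured values, which lie below one. A large score still certifies a real discrepancy: for two sets of 2,000 clips, $W_2^2\ge\mathrm{OTAD}/9.3$ for every encoder, adapter and regularisation.

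## 7 Limitations and future work

Theorem 1 identifies the leading constant only as $t\to0$ in fixed dimension. Elsewhere it is sharp up to absolute factors. The coefficient of $\log\log n$ in Theorem 2 remains open when $d$ is unrestricted, and we do not claim that the constant 3 in Proposition 5 is optimal.

The results concern the quadratic cost and exactly solved entropic problems. We have not measured how close real audio embeddings come to the worst case.

## 8 Conclusion

Exact optimal transport is not a ceiling for the Sinkhorn divergence. At small distances the true ceiling is higher by a factor of order $d+\log(\varepsilon/W_2^2)$. On $n$ points it is higher by the factor $(\frac12+o(1))\log n$, and one rare outlier reaches it.

## Appendix A: Proofs

The theorems are deduced from Propositions 1–4, whose proofs do not use them. We repeatedly use two facts. A doubly stochastic matrix has operator norm one, and the operator norm is entrywise monotone on nonnegative matrices.

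### A.1 Preliminaries and derivation of Eqs. (2) and (3)

Put $G(\mu,\nu)=\sup_{\pi\in\Pi(\mu,\nu)}\int x\cdot y\,d\pi-\mathrm{KL}(\pi|\mu\otimes\nu)$. Expanding the square gives
$$S_2(\mu,\nu)=G(\mu,\mu)+G(\nu,\nu)-2G(\mu,\nu).\tag{4}$$
Suppose that $\pi^0\in\Pi(\mu,\nu)$ has density $e^{x\cdot y-\phi(x)-\psi(y)}$ with respect to $\mu\otimes\nu$, with $\phi,\psi$ integrable. Then every $\pi\in\Pi(\mu,\nu)$ satisfies
$$\int x\cdot y\,d\pi-\mathrm{KL}(\pi|\mu\otimes\nu)=\int\phi\,d\mu+\int\psi\,d\nu-\mathrm{KL}(\pi|\pi^0).\tag{5}$$
Hence $\pi^0$ is optimal, and $G(\mu,\nu)=\int\phi\,d\mu+\int\psi\,d\nu$. We also use the Gibbs inequality $\int f\,d\pi-\mathrm{KL}(\pi|\pi^0)\le\log\int e^f\,d\pi^0$.

*Continuity.* As in [6], glue a coupling of $(\mu,\nu)$ to a $W_2$-optimal coupling of $(\tilde\mu,\mu)$, conditionally independently. By data processing, the KL term does not increase. Therefore
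$$|G(\mu,\nu)-G(\tilde\mu,\nu)|\le W_2(\mu,\tilde\mu)\Big(\int|y|^2d\nu\Big)^{1/2}.$$
So $S_2$ is $W_2$-continuous, and it suffices to prove the upper bounds of Theorem 1 for clouds of equal size.

*Clouds.* Couplings of two clouds can be taken of the form $K/n$, with $K$ doubly stochastic and KL term $H(K)$. Repeated points cause no difficulty: merging them cannot increase the KL term, and splitting mass evenly preserves it. Since
$$\tfrac1n\textstyle\sum_{i,j}K_{ij}|x_i-y_j|^2=\|X-Y\|^2+2\langle X,(I-K)Y\rangle,$$
we obtain (2).

The objective is strictly convex, and $u\log u$ has slope $-\infty$ at zero, so the minimiser is unique and has positive entries. For $X=Y$, Lagrange multipliers give $K_{ij}=e^{f_i+g_j-|x_i-x_j|^2/2}$. Uniqueness gives $K=K^\top$, and (3) follows from $K_{ij}=\sqrt{K_{ij}K_{ji}}$.

### A.2 Proof of Theorem 1 (the worst overshoot)

*Displacement estimates.* Let $K$ be the self-plan of any cloud $X$, and put $\rho_i=\sum_jK_{ij}|x_i-x_j|^2$. Averaging Proposition 2(b) over $\theta\sim\mathcal N(0,sI)$ gives
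$$\big\|\big(K_{ij}e^{s|x_i-x_j|^2/2}\big)\big\|_{\rm op}\le(1-s)^{-d/2},\qquad0<s<1.\tag{6}$$
Apply this matrix to the all-ones vector and use Jensen's inequality in each row. This gives $\frac1n\sum_ie^{s\rho_i}\le(1-s)^{-d}$.

For $0<\eta\le1$, define
$$\Lambda(\eta)=\inf_{0<s<1}\frac1s\Big(\log\frac1\eta+d\log\frac1{1-s}\Big).$$
We claim that
$$\tfrac1n\textstyle\sum_i\chi_i\rho_i\le\eta\Lambda(\eta)\quad\text{whenever }0\le\chi_i\le1\text{ and }\tfrac1n\sum_i\chi_i\le\eta.\tag{7}$$
Indeed, we may increase $\chi$ until its mean is $\eta$. Jensen's inequality with weights $\chi_i/(n\eta)$ then gives $\exp\big(\frac{s}{n\eta}\sum_i\chi_i\rho_i\big)\le\eta^{-1}(1-s)^{-d}$, which is (7).

Write $\ell=\log(1/\eta)$. The choices $s\to0$, $s=\frac12$ and $s=1-1/\ell$ give, respectively,
$$\Lambda(1)\le d,\qquad\Lambda(\eta)\le2(d+\ell),\qquad\Lambda(\eta)\le\ell+2+2d\log\ell\quad(\ell\ge2).\tag{8}$$

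Next, $y\le y_0+4e^{(y-y_0)/4-1}$ for all real $y,y_0$. Take $y=|x_i-x_j|^2$ and $y_0=2d\log2$, and use (6) with $s=\frac12$. This gives
$$\big\|\big(K_{ij}|x_i-x_j|^2\big)\big\|_{\rm op}\le2d\log2+4/e\le3d.$$
Write $v_i=w_ie_i$ with $w_i\ge0$ and $|e_i|=1$, and put $U_{ij}=e_i\cdot(x_j-x_i)$. Then
$$(v_i-v_j)\cdot(x_i-x_j)=-(w_iU_{ij}+w_jU_{ji}).\tag{9}$$
Take $\alpha=0$ in $Q$, expand the square, and use $|U_{ij}U_{ji}|\le|x_i-x_j|^2$ in the cross term. We get
$$Q(X,V)\le\frac1{2n}\sum_iw_i^2\sum_jK_{ij}U_{ij}^2+\frac32d\,\|V\|^2.\tag{10}$$
Note that $\sum_jK_{ij}U_{ij}^2\le\rho_i$, and that $|((I-K)X)_i|^2\le\rho_i$ by Jensen's inequality.

*Upper bound at medium and large distance.* Let $X,Y$ be optimally ordered, with $\|X-Y\|^2\le2t$. Since $2\langle X,(I-K)X\rangle=\frac1n\sum_i\rho_i\le d$ for every cloud, Proposition 1 gives $\frac{\partial}{\partial\lambda}\Theta(\lambda X)\le d/\lambda$.

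For $\lambda\ge1$, use the self-plan $K$ of $\lambda X$ as a competitor in $\Theta(X,Y)$. It satisfies $\|(I-K)X\|\le\sqrt d/\lambda$, so
$$\Theta(X,Y)\le\Theta(\lambda X)+\langle(I-K)X,Y-X\rangle\le\Theta(X)+d\log\lambda+\sqrt{2dt}/\lambda.$$
The same holds with $X$ and $Y$ exchanged. By (2), the choices $\lambda=1$ and $\lambda=\sqrt{2t/d}$ give
$$\Omega_d(t)\le\sqrt{2dt}\quad(t>0),\qquad\Omega_d(t)\le d+\tfrac d2\log(2t/d)\quad(t\ge d).\tag{11}$$

*Upper bound at small distance.* Write $X=M+V$ and $Y=M-V$, so that $\|V\|^2\le t/2$. Fix $\eta\in(0,1]$ and put $\kappa^2=t/(2\eta)$. Let $V^\flat$ be $V$ with every entry of length greater than $\kappa$ set to zero. By Markov's inequality, at most $\eta n$ entries change.

By (7) and Cauchy–Schwarz, the derivative of $\Theta$ in direction $V-V^\flat$ has absolute value at most $2\|V\|\sqrt{\eta\Lambda(\eta)}$, at every cloud. Hence
$$|\Theta(M\pm V)-\Theta(M\pm V^\flat)|\le\sqrt{2t\eta\Lambda(\eta)}.$$
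Now apply (10), and (7) with $\chi_i=|v_i^\flat|^2/\kappa^2$. At every cloud this gives $Q(\cdot,V^\flat)\le\frac t4\Lambda(\eta)+\frac34dt$. Use the first inequality of Proposition 1 for $V$ and the second for $V^\flat$. Dividing by $\varepsilon=2$ yields
$$\Omega_d(t)\le\tfrac t2\Lambda(\eta)+\tfrac32dt+\sqrt{2t\eta\Lambda(\eta)}.\tag{12}$$

For $t\le1$, take $\eta=t$. By (8), $\Omega_d(t)\le\frac92t\,(d+\log\frac1t)$. Together with (11), this proves the three upper bounds and (1).

For fixed $d$ and $t\to0$, take $\eta=t/\log(1/t)$. The last term of (12) is then $O_d(t)$, and (8) gives $\Omega_d(t)\le t\big(\frac12\log\frac1t+O_d(\log\log\frac1t)\big)$.

*Lower bounds.* Embed the example of Proposition 3 in $\mathbb R^d$, choosing $m$ so that $t=2m/\log^2(1/m)$. Uniformly in $d$,
$$\Omega_d(t)\ge t\big(\tfrac12\log\tfrac1t-O(\log\log\tfrac1t)\big)\qquad(t\to0).$$
This completes the asymptotic formula. Since $\Omega_d$ is nondecreasing, it also gives
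$$\Omega_d(t)\ge ct\big(1+\log\tfrac1t\big)\quad(t\le1),\qquad\Omega_d(t)\ge c\quad(t\ge1).\tag{13}$$

The lower bound on $S_2$ in Proposition 4(i) is at least $c_0\min(h,h^2)$, for an absolute $c_0\in(0,1]$. Suppose that $d\ge64/c_0$ and $t\le d$, and take $h=c_0\sqrt{dt}/64$. Then $h\le d/16$. Also $32h^2/d$ is at most $2t$ and at most $\frac{c_0}2\min(h,h^2)$. Hence
$$\Omega_d(t)\ge c\min(dt,\sqrt{dt})\qquad(t\le d).$$
For $d<64/c_0$, the same bound follows from (13). Combined with (13), it settles the first two regimes.

Finally, Proposition 4(ii) with $N=\lfloor(2t)^{1/4}\rfloor$ for large $t$, together with (13), gives $\Omega_1(t)\ge c\log(1+t)$ for $t\ge1$. The examples are finitely supported. Both $W_2^2$ and $S_2$ are additive over products of such measures, the latter by (5). Taking $d$-fold products gives $\Omega_d(t)\ge c\,d\log(1+t/d)$ for $t\ge d$. $\square$

### A.3 Proof of Theorem 2 (the worst ratio on $n$ points)

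*Lower bounds.* Apply Proposition 3 with $m=1/n$ for odd $n$ and $m=2/n$ for even $n$. In both cases $\mu_{\pm h}$ are empirical measures of $n$ points. Bounded values of $n$ are absorbed into $C$.

*Reduction of the upper bounds.* Suppose that $Q(X,V)\le q\|V\|^2$ for all $X$ and $V$. For optimally ordered clouds $M\pm V$ we have $W_2^2=4\|V\|^2$, so Proposition 1 gives $C_{n,d}\le1+q$.

Keep the notation of (9). Let $\mathbb P_i$ draw $j$ with probability $K_{ij}$, and write $U=U_{ij}$. Proposition 2(a) with $\theta=\pm ue_i$ and Markov's inequality give
$$\mathbb P_i(\pm U\ge u)\le\sqrt{nK_{ii}}\,e^{-u^2/2},\qquad u\ge0.\tag{14}$$

*Second moments.* Let $p=K_{ii}$ and $\ell=\log(4n)$. Proposition 2(a) at $\theta=0$ shows that $p\ge1/n$. Since $U_{ii}=0$,
$$\mathbb E_iU^2\le\int_0^\infty\min\big(1-p,\ 2\sqrt{np}\,e^{-y/2}\big)\,dy\le(1-p)\log(4np)+2.$$
Here the integral was split at $y=\log(4np)$. Now $\log p-p\ell\le-\log\ell-1$ and $-p\log p\le\frac12$, so
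$$\mathbb E_iU^2\le\sigma_n:=\log(4n)-\log\log(4n)+\tfrac32.$$
By (10), we may take $q=\frac12\sigma_n+\frac32d$. This gives the first term of the minimum.

Taking $\alpha=0$ and using $(a+b)^2\le2a^2+2b^2$ shows that we may also take $q=\sigma_n$. This gives $C_{2000,d}\le1+\sigma_{2000}<9.3$, and it lets us assume below that $n$ is large.

*Clipping and centring.* Put
$$L=\log n,\qquad\delta=L^{-2}\le\tfrac12,\qquad r^2=L+2\log\tfrac1\delta,\qquad\tau^2=\tfrac L2+2\log\tfrac1\delta.$$
Let $u_i^+$ be the largest $u$ with $\mathbb P_i(U\ge u)\ge\delta$. Let $u_i^-$ be the smallest $u$ with $\mathbb P_i(U\le u)\ge\delta$. A median lies between them, and (14) gives $-r\le u_i^-\le u_i^+\le r$.

Let $\bar U_{ij}$ be the point of $[u_i^-,u_i^+]$ nearest to $U_{ij}$. By (14),
$$\mathbb E_i(U-u_i^+)_+^2\le\int_0^{2r}2u\delta\,du+\int_{2r}^\infty4(u-r)\sqrt n\,e^{-(u-r)^2/2}\,du=4\delta(r^2+1).$$
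The lower tail is treated in the same way, so
$$\mathbb E_i(U-\bar U)^2\le8\delta(r^2+1).\tag{15}$$
Put $Z_{ij}=\bar U_{ij}-\frac12(u_i^-+u_i^+)$, so that $|Z_{ij}|\le r$.

*Large entries form a matrix of small norm.* Suppose that $Z_{ij}>\tau$. Then $u_i^+-u_i^->2\tau$ and $U_{ij}\ge\bar U_{ij}$, so $U_{ij}-u_i^->2\tau$. In Proposition 2(c), take $\theta_i=\tau e_i$ and keep only the indices $k$ with $U_{ik}\le u_i^-$. This gives
$$B_{ij}\ge K_{ij}\,\delta\,e^{\tau^2}=K_{ij}\sqrt n/\delta.$$
Hence $(K_{ij}1_{Z_{ij}>\tau})$ has norm at most $\delta$. Repeating the argument with $\theta_i=-\tau e_i$, we obtain
$$\big\|\big(K_{ij}1_{|Z_{ij}|>\tau}\big)\big\|_{\rm op}\le2\delta.\tag{16}$$

*Combining.* For every pair $i,j$,
$$w_iw_jZ_{ij}Z_{ji}\le\tfrac12w_i^2Z_{ij}^21_{|Z_{ij}|\le\tau}+\tfrac12w_j^2Z_{ji}^21_{|Z_{ji}|\le\tau}+r^2w_iw_j\big(1_{|Z_{ij}|>\tau}+1_{|Z_{ji}|>\tau}\big).$$
Also $Z_{ij}^2(1+1_{|Z_{ij}|\le\tau})\le\max(r^2,2\tau^2)=2\tau^2$. By (16) and the symmetry of $K$,
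$$\frac1{4n}\sum_{i,j}K_{ij}(w_iZ_{ij}+w_jZ_{ji})^2\le(\tau^2+2\delta r^2)\|V\|^2.$$
Choose $\alpha_i=-\frac12w_i(u_i^-+u_i^+)$ in $Q$. By (9), (15) and Minkowski's inequality, we may take
$$q=\Big(\sqrt{\tau^2+2\delta r^2}+\sqrt{8\delta(r^2+1)}\Big)^2=\tfrac12L+4\log L+O(1).\qquad\square$$

### A.4 Proof of Proposition 1 (midpoint inequality)

Let $K$ be the self-plan of $M$. It is symmetric and $I-K\succeq0$, so
$$\langle X,(I-K)Y\rangle=\langle M,(I-K)M\rangle-\langle V,(I-K)V\rangle\le\langle M,(I-K)M\rangle.$$
Thus $\Theta(X,Y)\le\Theta(M)$, and (2) gives the first inequality.

Now let $X$ be any cloud, and put $c_{ij}=|x_i-x_j|^2/2$. Then $\Theta(X)=\min_K\frac1n\sum K_{ij}c_{ij}+H(K)$. The minimiser is interior and the Hessian of $H$ is positive definite there. By the implicit function theorem, the minimiser depends smoothly on $X$.

Differentiate along $X+sV$ at $s=0$. We have $\dot c_{ij}=(v_i-v_j)\cdot(x_i-x_j)$ and $\ddot c_{ij}\ge0$. By optimality of $K$,
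$$\dot\Theta=\tfrac1n\textstyle\sum K_{ij}\dot c_{ij}=2\langle V,(I-K)X\rangle,\qquad\ddot\Theta\ge\tfrac1n\sum\dot K_{ij}\dot c_{ij}.$$
By (3), $\dot K_{ij}=-K_{ij}(\dot c_{ij}-\alpha_i-\alpha_j)$ with $\alpha_i=\dot a_i/a_i$. The row and column sums of $\dot K$ vanish. These are exactly the normal equations of the least-squares problem defining $Q$. Therefore
$$\tfrac1n\textstyle\sum\dot K_{ij}\dot c_{ij}=\tfrac1n\sum\dot K_{ij}(\dot c_{ij}-\alpha_i-\alpha_j)=-4Q(X,V).$$
The second inequality follows by applying $2f(0)-f(1)-f(-1)=-\int_{-1}^1(1-|s|)f''(s)\,ds$ to $f(s)=\Theta(M+sV)$. $\square$

### A.5 Proof of Proposition 2 (shift inequalities)

Let $\varphi$ be a feature map into a real Hilbert space, with $\langle\varphi(x),\varphi(y)\rangle=e^{-|x-y|^2/2}$. For $u\in\mathbb R^n$, put $P_u^\theta=\sum_ju_ja_j\varphi(x_j+\theta)$ and $P_u=P_u^0$. By (3), $\|P_u^\theta\|^2=u^\top Ku\le|u|^2$. Expanding $|x_i+\theta-x_j|^2$ gives
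$$\langle a_i\varphi(x_i+\theta),P_u\rangle=e^{-|\theta|^2/2}\sum_jK_{ij}e^{\theta\cdot(x_j-x_i)}u_j.\tag{17}$$

(a) Take $u=\mathbf 1$ in (17) and apply Cauchy–Schwarz.

(b) Multiply (17) by $u_i'$ and sum over $i$. The left side becomes $\langle P_{u'}^\theta,P_u\rangle\le|u'||u|$.

(c) Put $\xi_i=a_i^2\,\varphi(x_i+\theta_i)\otimes\varphi(x_i-\theta_i)$. By the parallelogram law,
$$0\le\langle\xi_i,\xi_j\rangle=K_{ij}^2e^{-|\theta_i-\theta_j|^2}\le K_{ij}.$$
So the Gram matrix of the $\xi_i$ has norm at most one. Equivalently, $\sum_i\langle\xi_i,F\rangle^2\le\|F\|^2$ for every $F$. By (17), $(Bu)_i=\langle\xi_i,P_u\otimes P_{\mathbf 1}\rangle$. Hence $|Bu|\le\|P_u\|\|P_{\mathbf 1}\|\le\sqrt n\,|u|$. $\square$

### A.6 Proof of Proposition 3 (one outlier)

*The self-plan of $\mu_0$.* Index the atoms by $-,0,+$. For a parameter $p\in(0,1)$, define $R,b,\beta,\zeta$ by
$$\cosh(R^2)=\frac{p\,(1-m(2-p))}{m(1-p)^2},\qquad b=\frac{m(1-p)}2,\qquad\beta+\zeta=\frac{1-m}2-b,\qquad\zeta=\beta e^{-2R^2}.$$
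Both choices of parameters below give $R>h$, $0<b\le\beta$ and $z:=hR\le1$. Set
$$\pi^0_{00}=mp,\qquad\pi^0_{0\pm}=\pi^0_{\pm0}=b,\qquad\pi^0_{++}=\pi^0_{--}=\beta,\qquad\pi^0_{+-}=\pi^0_{-+}=\zeta.$$
This matrix has both marginals equal to $\mu_0$. The equation for $R$ says that $b^2=mp\beta e^{-R^2}$, so $\pi^0_{ij}=\sqrt{\pi^0_{ii}\pi^0_{jj}}\,e^{-|x_i-x_j|^2/2}$. Put $G_0=G(\mu_0,\mu_0)$. By (5), for $|x|,|y|<R$,
$$G(\mu_x,\mu_y)-G_0=\max_\pi\big\{xR(\pi_{0+}-\pi_{0-})+yR(\pi_{+0}-\pi_{-0})+xy\,\pi_{00}-\mathrm{KL}(\pi|\pi^0)\big\},$$
where $\pi$ ranges over the $3\times3$ couplings with the same marginals as $\pi^0$.

*Self term.* For $x=y=h$, change $\pi^0$ by setting
$$\pi_{0\pm}=\pi_{\pm0}=b(1\pm z),\qquad\pi_{++}=\beta-bz,\qquad\pi_{--}=\beta+bz.$$
For $|u|\le1$ we have $(1+u)\log(1+u)+(1-u)\log(1-u)\le u^2+u^4$. Hence $\mathrm{KL}(\pi|\pi^0)\le2b(z^2+z^4)+2b^2z^2/\beta$. The linear part equals $4bz^2+mph^2$, so
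$$G(\mu_h,\mu_h)-G_0\ge2bz^2(1-z^2-b/\beta)+mph^2.$$

*Cross term.* Equality of the two marginals at $+$ and at $-$ forces
$$\pi_{0+}-\pi_{+0}=\pi_{-0}-\pi_{0-}=\pi_{+-}-\pi_{-+}.$$
For $x=h$ and $y=-h$, the linear part is therefore $2z(\pi_{+-}-\pi_{-+})-h^2\pi_{00}$. The Gibbs inequality gives
$$G(\mu_h,\mu_{-h})-G_0\le\log\big(1+2\zeta(\cosh2z-1)-mp(1-e^{-h^2})\big)\le6\zeta z^2-mp\big(h^2-\tfrac12h^4\big).$$

*Combining.* By reflection, the two self terms in (4) are equal. Dividing by $W_2^2=4mh^2$ gives
$$\frac{S_2}{W_2^2}\ge\frac{(1-p)R^2}{2}\Big(1-z^2-\frac b\beta-\frac{3\zeta}b\Big)+p\Big(1-\frac{h^2}4\Big).\tag{18}$$

For the asymptotic claim, take $p=h=1/\ell$. Then $R^2=\ell-\log\ell+O(1)$, $z^2=O(1/\ell)$, $b/\beta=O(m)$ and $\zeta/b=O(m\ell^2)$. Substituting in (18) proves it.

For $m=1/1000$, take $p=\frac14$. Then $R^2>6.78$, $b/\beta<0.001$ and $3\zeta/b<0.006$. As $h\to0$, the right side of (18) tends to a limit above $2.77$. $\square$

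### A.7 Proof of Proposition 4 (dilations)

*(i)* We use the Gilbert–Varshamov construction. Take a linear code in $\mathbb F_2^d$ that is maximal among those whose nonzero words have weight at least $d/4$. By maximality, every vector lies at distance less than $d/4$ from the code. By Hoeffding's inequality such a ball has at most $2^de^{-d/8}$ elements. So the code has $N\ge e^{d/8}$ words, and in particular $N\ge2$.

Map each word $u$ to the unit vector $d^{-1/2}((-1)^{u_k})_k$, and call the resulting cloud $Z$. The inner product of the images of $u$ and $u'$ is $q(u+u')$, where $q(u)=1-2\,\mathrm{weight}(u)/d$. Thus $q(0)=1$, and $-1\le q(u)\le\frac12$ for every nonzero word.

All row and column sums of $(e^{sq(u+u')})$ are equal. So (5) applies with constant potentials, and
$$G(\sqrt s\,Z,\sqrt{s'}\,Z)=\Gamma(\sqrt{ss'}),\qquad\Gamma(s)=\log\frac1N\sum_ue^{sq(u)}.$$
The function $\Gamma$ is convex, and $\Gamma'(0)$ is the squared length of the mean of $Z$. Hence $\Gamma$ is nondecreasing on $[0,\infty)$.

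Under the law proportional to $e^{sq(u)}$, the probability of $u=0$ increases from $1/N$ to $1$ as $s$ goes from $0$ to $\infty$. Choose $s_0$ where it equals $\frac34$. Then
$$\tfrac13=\textstyle\sum_{u\ne0}e^{-s_0(1-q(u))}\ge(N-1)e^{-2s_0},$$
so $s_0\ge\frac12\log N\ge d/16$.

Take $X=\sqrt{s_0+h}\,Z$ and $Y=\sqrt{s_0-h}\,Z$. Then
$$W_2^2\le\big(\sqrt{s_0+h}-\sqrt{s_0-h}\big)^2\le2h^2/s_0\le32h^2/d.$$
Let $u,u'$ be independent draws from the law at $s_0$. By (4) and the monotonicity of $\Gamma$,
$$S_2\ge\Gamma(s_0+h)+\Gamma(s_0-h)-2\Gamma(s_0)=\log\mathbb E\cosh\big(h(q(u)-q(u'))\big).$$
With probability $\frac38$, exactly one of $u,u'$ is zero, and then $|q(u)-q(u')|\ge\frac12$. This proves (i).

*(ii)* Let $Z=(1,\dots,N)$, $X=NZ$ and $Y=Z/N$. The ordering is optimal, $W_2^2\le N^4$, and $\Theta(X,Y)=\Theta(Z)$. The identity matrix gives $\Theta(X)\le\log N$, and the uniform matrix gives $\Theta(Y)\le1$. The Gibbs inequality in each row gives
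$$\Theta(Z)\ge\log N-\log\sum_{k\in\mathbb Z}e^{-k^2/2}\ge\log N-1.$$
Now apply (2). $\square$

### A.8 Proof of Proposition 5 (Gaussian references and samples)

*(i)* By scaling, translation and continuity, assume $\varepsilon=2$ and $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $0\prec A\prec I$ commute with $\Sigma$ and solve $A\Sigma A+A=\Sigma$. Let $\pi^0$ be the law of $(x,x')$, where $x\sim\mu$ and $x'\mid x\sim\mathcal N(Ax,A)$. This is a symmetric coupling of $\mu$ with itself, and its density has the form required in (5).

By Brenier's theorem, there is an optimal map $x\mapsto x+v(x)$ from $\mu$ to $\nu$. Put $J=\int v(x)\cdot Ax\,d\mu$. Push one coordinate of $\pi^0$ through this map. Data processing gives
$$G(\mu,\nu)\ge G(\mu,\mu)+J.$$

Conversely, every coupling of $\nu$ with itself is the image of some $\pi\in\Pi(\mu,\mu)$ with no larger KL term: draw the two preimages conditionally independently. The function $\exp\big(2v(x)\cdot(x'-Ax)-2v(x)^\top Av(x)\big)$ has $\pi^0$-integral one. Since $A\prec I$, the Gibbs inequality gives
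$$\int v(x)\cdot x'\,d\pi\le J+\tfrac12\mathrm{KL}(\pi|\pi^0)+W_2^2.$$
The same bound holds for $\int v(x')\cdot x\,d\pi$, and $\int v(x)\cdot v(x')\,d\pi\le W_2^2$. Add these three bounds to (5). The terms $\mathrm{KL}(\pi|\pi^0)$ cancel, leaving
$$G(\nu,\nu)\le G(\mu,\mu)+2J+3W_2^2.$$
Now (4) gives $S_2\le3W_2^2$.

*(ii)* Put $T=\mathrm{Tr}\,\Sigma$ and $s=\log(n-1)$. Each $x_i\cdot x_j/T$ has mean $1_{i=j}$ and variance at most $2/r_{\rm eff}$. After rescaling to $\varepsilon=2$, the Gram matrix of $X$ therefore converges in probability to $sI$.

The three terms of (4) are continuous functions of this Gram matrix. A dilation is an optimal map, so $W_2^2=h^2\|X\|^2\to h^2s$. By (5) with constant potentials, the ratio converges to
$$\frac{\Gamma(s)+\Gamma(s(1+h)^2)-2\Gamma(s(1+h))}{h^2s},\qquad\Gamma(u)=\log\frac{e^u+n-1}{n}.$$
As $h\to0$, this tends to $\Gamma'(s)+s\Gamma''(s)=\frac12+\frac14\log(n-1)$. $\square$
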